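# ZERO-SUM STOCHASTIC GAMES WITH BOUNDED DEVIATIONS AND BOUNDED WIDTH: RATES INDEPENDENT OF THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper treats two-person zero-sum stochastic games with a standard Borel state space, finite action sets and rewards in $[0,1]$. For finitely many states, Bewley and Kohlberg [3] proved that the normalized discounted values $v_\rho$ converge as the interest rate $\rho$ tends to 0, and Mertens and Neyman [16] proved that the limit is a uniform value. For countably many states even the convergence may fail (Ziliotto [23]). In the one-player countable case, Kadota [14] replaced finiteness by his Condition (UD): every pure stationary policy satisfies the Doeblin condition, and the partial sums of $P^k-P^*$ have a common bound $D$. Our aim is to show that this number $D$, together with the number of actions, controls the two-player problem, whatever the size of the state space.

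Section 2 describes the model. We retain only the bound on the partial sums, impose it only on pairs of *pure* stationary policies, and call it Condition $(U_D)$. Every finite game satisfies it for some $D$. A game has *width* at most $m$ if in each state one of the players has at most $m$ actions. Section 3 shows that under $(U_D)$ the ergodic structure of a communicating part of the state space is controlled by finitely many states, whose number can be bounded. Section 4 contains the main result. For every game of width at most $m$ satisfying $(U_D)$,
$$\|v_\rho-v_\sigma\|\le C\,|\rho^\alpha-\sigma^\alpha|\qquad(0<\rho,\sigma\le1),$$
where $C$ and $1/\alpha$ depend only on $D$ and $m$ and are at most $\exp(m^{O(D)})$. Such a game has a uniform value, which may depend on the initial state. Both players can guarantee it within $\varepsilon$ beyond a horizon depending only on $\varepsilon,D,m$. Under the full Condition (UD) the same conclusions hold without a bound on the width, with constants depending on the game. Section 5 gives two converses. For classes of games closed under deleting actions and changing rewards, a common bound $D$ is necessary for uniform convergence. Also, for $D\ge12$ and $m\ge2$, the best exponent satisfies $\log\log(1/\alpha)=\Theta(D\log m)$.

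The rates for finite games in Milman [17], Hansen et al. [12] and Oliu-Barton [19] rest on algebraic methods and deteriorate with the number of states. To our knowledge, the estimate above is new even for finite games. For infinite state spaces, Federgruen [10], Jaśkiewicz and Nowak [13] and, with hidden states, Chatterjee et al. [7] use ergodicity assumptions under which the value is constant. Li and Venel [15] allow a non-constant value but treat recursive games. None of these four results covers all finite games. For the multichain theory with one player, see also Dekker and Hordijk [8]. The sources of the methods we borrow are indicated where they are used.

## 2. Preliminaries.

Let $(S,\mathcal F)$ be a standard Borel space. All sets, functions and policies are Borel, and $\|\cdot\|$ denotes the supremum norm or the associated operator norm. In state $i$, players I and II choose simultaneously from non-empty finite sets $A_i,B_i\subset\mathbb N$, which depend measurably on $i$. If they choose $a$ and $b$, player I receives $r(i,a,b)\in[0,1]$ from player II, and the next state has law $p(\cdot\,|i,a,b)$. We write $p(i,a,b)u$ for the integral of $u$ under this law, and extend $r$ and $p$ bilinearly to mixed actions. The state and reward at time $t=0,1,\dots$ are $X_t$ and $r_t$. A policy may be randomized and may depend on all past states and actions. Throughout, $m\ge2$ and $D\ge1$ are integers.

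Put $\beta=(1+\rho)^{-1}$. By the contraction argument of Shapley [21], the game with payoff $\mathbf E\sum_t\rho\beta^{t+1}r_t$ has a value $v_\rho$, the unique bounded solution of
$$(1+\rho)v_\rho(i)=\operatorname{val}_{a,b}\,[\rho r(i,a,b)+p(i,a,b)v_\rho].\tag{1}$$
Optimal mixed actions in (1) form optimal stationary policies $x_\rho,y_\rho$. By Shapley and Snow [22], a matrix game has an optimal pair supported on a square submatrix and given by one of finitely many rational formulas. Hence $x_\rho,y_\rho$ can be chosen Borel, and with supports of size at most $m$ if the width is at most $m$.

The *joint process* of the game is the Markov decision process with action sets $\Gamma_i=A_i\times B_i$. For any decision process with finite action sets $\Gamma_i$, let $F$ be the set of selections $f(i)\in\Gamma_i$, and put $P_f(i,\cdot)=p(\cdot\,|i,f(i))$.

CONDITION $(U_D)$. For every $f\in F$ there is a transition probability $P_f^*$ such that
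$$\Big|\sum_{k=0}^n\big(P_f^k(i,E)-P_f^*(i,E)\big)\Big|\le D\qquad(i\in S,\ E\in\mathcal F,\ n\ge0).\tag{2}$$

A game satisfies $(U_D)$ if its joint process does. The condition is preserved when actions are deleted. Condition (UD) means that $(U_D)$ holds for some $D$ and that each $P_f$ satisfies the Doeblin condition.

For a transition probability $Q$, let $\Pi_\rho=\Pi_\rho(Q)=\rho((1+\rho)I-Q)^{-1}=\sum_t\rho\beta^{t+1}Q^t$. Then
$$(Q-I)\Pi_\rho=\Pi_\rho(Q-I)=\rho(\Pi_\rho-I),\qquad \rho\,\partial_\rho\Pi_\rho=\Pi_\rho-\Pi_\rho^2.\tag{3}$$
Under $(U_D)$, $P_f^*$ is the norm limit of the Cesàro means of $P_f^k$, so $P_f^*=P_fP_f^*=P_f^*P_f=P_f^*P_f^*$. Abel summation of (2) gives
$$\|\Pi_\rho(P_f)u-P_f^*u\|\le D\rho\qquad(0\le u\le1).\tag{4}$$

Let $\mu$ be a probability measure. We call $(f,\mu)$ an *ergodic pair*, and $\mu$ an *ergodic law* of $f$, if the *basin* $W(f,\mu)=\{i;\ P_f^*(i,\cdot)=\mu\}$ has $\mu$-measure one. Then $\mu P_f=\mu$. A set $Y$ is *$f$-closed* if $P_f(i,Y)=1$ on $Y$, and *closed* if it is $f$-closed for all $f$. We write $\tau_E=\inf\{t\ge0;\ X_t\in E\}$. Part (b) of the next lemma goes back to Blackwell [4].

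LEMMA 1. *Assume $(U_D)$.*

(a) *A basin $W$ of $f$ equals $\{i;\ P_f^*(i,W)=1\}$ and is $f$-closed.*

(b) *Each $P_f^*(i,\cdot)$ is a mixture of ergodic laws of $f$.*

(c) *Let $T$ be a set of state-action pairs such that $\mu\{i;\ (i,f(i))\in T\}=0$ for every ergodic pair. Then under any policy the expected number of visits to $T$ is at most $D$.*

PROOF. The two assertions of (a) follow from $P_f^*=P_f^*P_f^*$ and $P_f^*=P_fP_f^*$, respectively.

For (b), let $h=P_f^*1_E$. The function $P_f^*(h^2)-h^2$ is the variance of $h$ under $P_f^*(j,\cdot)$, and its integral under $P_f^*(i,\cdot)$ is 0. Let $E$ run through a countable algebra generating $\mathcal F$. We find that $P_f^*(j,\cdot)$ is an ergodic law for $P_f^*(i,\cdot)$-almost all $j$, and (b) follows from $P_f^*=P_f^*P_f^*$.

For (c), use the reward $1_T$. By (b) and (4), its normalized discounted value under each $f$ is at most $D\rho$. Some $f\in F$ is discount optimal among all policies (Blackwell [5]). Divide by $\rho$ and let $\rho\to0$. ∎

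## 3. Pivots and the Laurent expansion for randomized policies.

In this section we consider a decision process satisfying $(U_D)$. We first decompose $S$, in analogy with the decomposition of a finite process into communicating classes (Bather [2]).

Let $u_{\rho,E}=\max_f\Pi_\rho(P_f)1_E$ be the optimal discounted value for the reward $1_E$, and let $g_E(i)=\sup_fP_f^*(i,E)$. From (4) and the optimality equation for $u_{\rho,E}$,
$$\|u_{\rho,E}-g_E\|\le D\rho,\qquad p(i,c)g_E\le g_E(i)\quad(c\in\Gamma_i).\tag{5}$$
In particular, $g_E$ is Borel.

If $E_n\to E$ monotonically, then $g_{E_n}\to g_E$ pointwise. Indeed, each step of value iteration preserves bounded pointwise convergence, because the action sets are finite. Thus $u_{\rho,E_n}\to u_{\rho,E}$, and (5) applies.

Write $i\sim j$ if $g_E(i)=g_E(j)$ for all $E$, and call the equivalence classes *cells*. By the monotone class theorem it is enough to test a countable generating algebra. Hence the cells and the relation $\sim$ are Borel. For a cell $M$, the *stopped process* is obtained by making every state outside $M$ absorbing, with a single action.

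LEMMA 2. (a) *Each ergodic law $\mu$ is carried by one cell, and on that cell $g_E\ge\mu(E)$ for all $E$.*

(b) *Let $i$ belong to the cell $M$, and let $c\in\Gamma_i$ and $f\in F$. If $P_f^*(j,M)=1$ for $p(\cdot\,|i,c)$-almost all $j$, then $p(M|i,c)=1$.*

(c) *Under any policy the expected number of changes of cell is at most $D$.*

(d) *The stopped process of $M$ satisfies $(U_{2D})$. Each of its ergodic laws is either a unit mass outside $M$, or an ergodic law of the original process carried by $M$, for the same actions on $M$.*

PROOF. (a) By (5), $g_E\ge P_f^*g_E=\mu(g_E)$ on the basin. Hence $g_E=\mu(g_E)$ almost surely, and $\mu$ is carried by one cell. That cell meets the basin, where $g_E\ge\mu(E)$.

(b) For almost all $j$ we have $g_E(j)\ge P_f^*g_E(j)=g_E(i)$. By (5), equality holds almost surely.

(c) Apply Lemma 1(c) to the pairs $(i,c)$ which leave the cell of $i$ with positive probability. Its hypothesis follows from (a) and the invariance of $\mu$.

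(d) Fix $f$ and put $Y=\{i\in M;\ P_f^*(i,M)=1\}$. By (b), $Y$ is $f$-closed. By (a), no ergodic law of $f$ charges $M-Y$, so $P_f^*(\cdot,M-Y)=0$. By (2), the entrance time $\tau$ into $Y\cup(S-M)$ has mean at most $D$.

Define $\tilde P^*(j,\cdot)$ as $P_f^*(j,\cdot)$ on $Y$ and as the unit mass at $j$ outside $M$, and in general put $\tilde P^*(i,\cdot)=\mathbf E_i\tilde P^*(X_\tau,\cdot)$. For the stopped chain, the sum in (2) is
$$\mathbf E_i\sum_{k=0}^n\big(1_E(X_k)-\tilde P^*(X_\tau,E)\big).$$
The terms with $k<\tau$ contribute at most $D$ in absolute value, and by the strong Markov property so do the others.

Finally, if an ergodic law of the stopped chain is not a unit mass outside $M$, its basin lies in $M$. It is then carried by $Y$, where the two chains coincide. ∎

A state $s$ is a *$D$-pivot* of the ergodic pair $(f,\mu)$ if $\mathbf E_j^f\tau_{\{s\}}\le D$ for $\mu$-almost all $j$. A $D$-pivot of the process is a $D$-pivot of some ergodic pair. For any set $Z$,
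$$\mathbf E_j^f\tau_Z\le D\ \text{ for $\mu$-almost all }j\quad\text{implies}\quad\mu(Z)\ge1/(4D),\tag{6}$$
because then $1/2\le\mathbf P_\mu^f(\tau_Z<2D)\le2D\mu(Z)$. In particular, pivots are atoms of $\mu$.

LEMMA 3. *Each cell contains finitely many $D$-pivots. If $|\Gamma_i|\le k$ for all $i$, where $k\ge4$, it contains at most $k^{3D}$.*

PROOF. Suppose a cell $M$ contains distinct pivots $s_1,s_2,\dots$. Put $E_n=\{s_n,s_{n+1},\dots\}$. By (6) and Lemma 2(a), $g_{E_n}\ge1/(4D)$ on $M$. This is impossible, since $E_n$ decreases to $\emptyset$.

For the bound, fix $i\in M$ and let $s\in M$ be a pivot of $(f,\mu)$. The set $E=\{j;\ \mathbf E_j^f\tau_{\{s\}}\le D\}$ has $\mu(E)=1$, so $g_E(i)=1$. Let $\rho<1/D$. By (5), a discount optimal policy for $1_E$ satisfies $\mathbf E_i\beta^{\tau_E}\ge1-D\rho$. If we switch to $f$ at time $\tau_E$, then $\mathbf E_i\beta^{\tau_{\{s\}}}\ge(1-D\rho)^2\ge1-2D\rho$. Consequently
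$$\mathbf P_i(\tau_{\{s\}}\ge3D)\le2D\rho/(1-\beta^{3D}),$$
and the right side tends to $2/3$ as $\rho\to0$.

Let $G(j,\cdot)=\sum_{c\in\Gamma_j}p(\cdot\,|j,c)$. Under every policy the law of $X_t$ is dominated by $G^t(i,\cdot)$. Hence $\sum_{t<3D}G^t(i,\{s\})\ge1/3$ for each pivot $s\in M$. The measure $\sum_{t<3D}G^t(i,\cdot)$ has total mass at most $k^{3D}/(k-1)\le k^{3D}/3$, and the bound follows. ∎

The next lemma says that an ergodic law can be left only by changing the action at a pivot. The reason is that an exit which is used rarely would violate (2).

LEMMA 4. *If every $D$-pivot of $(f,\mu)$ has only one action, then $W(f,\mu)$ contains a closed set of $\mu$-measure one.*

PROOF. Let $W_0=W(f,\mu)$. Given the $f$-closed set $W_k$, let $Z_k$ be the set of $i\in W_k$ having an action $c$ with $p(W_k|i,c)<1$, and let $c(i)$ be the first such action. Let $W_{k+1}$ be the set of states in $W_k$ from which the $f$-chain almost surely never visits $Z_k$. Then $W_{k+1}$ is $f$-closed, $Z_k\subset W_k-W_{k+1}$, and $\bigcap_kW_k$ is closed.

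As $\mu$ is invariant, it suffices to prove that $\mu(W_k)=1$ implies $\mu(Z_k)=0$. Suppose instead that $\mu(W_k)=1$ and $\mu(Z_k)>0$.

Let $f'$ use $c(i)$ on $Z_0\cup\dots\cup Z_{k-1}$ and agree with $f$ elsewhere. We claim that for $l\le k$, the $f'$-chain started outside $W_l$ avoids $W_l$ forever with positive probability. For $l=0$ this follows from Lemma 1(a), since $f'=f$ outside $W_0$. Assume it for some $l<k$. From a state of $W_l-W_{l+1}$, the $f$-chain reaches $Z_l$ with positive probability. It does so inside $W_l-W_{l+1}$, and up to that time it agrees with the $f'$-chain. From $Z_l$ the $f'$-chain leaves $W_l$ with positive probability. This proves the claim for $l+1$.

Let $\chi(j)$ be the probability that the $f'$-chain from $j$ never visits $W_k$. By the claim, $p(i,c(i))\chi>0$ on $Z_k$. Choose $\eta>0$ such that $Z^*=\{i\in Z_k;\ p(i,c(i))\chi\ge\eta\}$ has positive measure.

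Take any $Z\subset Z^*$ with $\mu(Z)>0$. Let $f''$ use $c(i)$ on $Z$ and agree with $f'$ elsewhere. Started in $W_k$, the $f''$-chain agrees with the $f$-chain and stays in $W_k$ up to time $\tau_Z$. By (2) there is an $n$ such that $\mathbf P_j^f(\tau_Z<n)\ge\mu(Z)/2$ for all $j\in W_k$. So from each state of $W_k$, the $f''$-chain leaves $W_k$ forever with probability at least $\eta\mu(Z)/2$. By Lévy's zero-one law it visits $W_k$ only finitely often, whatever its initial state. Thus $P_{f''}^*(\cdot,W_k)=0$, and by (2) the expected number of these visits is at most $D$. Therefore
$$\mathbf E_j^f\tau_Z\le D\qquad(j\in W_k).$$

By (6), every subset of $Z^*$ of positive measure has measure at least $1/(4D)$. Hence $Z^*$ contains a point $s$ of positive measure. Taking $Z=\{s\}$, we see that $s$ is a $D$-pivot. But $s$ has the two distinct actions $f(s)$ and $c(s)$, a contradiction. ∎

Condition $(U_D)$ does not in general give a common bound for randomized stationary policies, even if $S$ is finite. It does so once the actions at the pivots are fixed.

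THEOREM 1. *Assume $(U_D)$, and suppose that every $D$-pivot has only one action. Let $Q$ be the transition probability of any randomized stationary policy. Then for complex $\zeta$ with $0<|\zeta|\le1/(132D)$, the operator $(1+\zeta)I-Q$ is invertible on the bounded complex functions, and*
$$\|((1+\zeta)I-Q)^{-1}\|\le2/|\zeta|.\tag{7}$$

PROOF. We first show that a selection has at most one ergodic law in a cell $M$. Suppose it has two, $\mu'$ and $\mu''$. Let $E$ be the complement of the closed set given by Lemma 4 for $\mu'$. Then $g_E=0$ on that closed set, which meets $M$, so $g_E=0$ on $M$. But the two basins are disjoint, so $\mu''(E)=1$, contrary to Lemma 2(a).

Now let $(f,\mu)$ be an ergodic pair carried by $M$, and let $Y$ be the intersection of $M$ with the closed set of Lemma 4. Then $\mu(Y)=1$, and $Y$ is closed by Lemma 2(b). By Lemma 1(b) and the preceding paragraph, for every $f'\in F$ the law $P_{f'}^*(i,\cdot)$ is the same for all $i\in Y$.

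Fix $\rho>0$ and $0\le u\le1$. Write $\Pi_\rho=\Pi_\rho(Q)$ and $h=\Pi_\rho u$. By (3), $\|Qh-h\|\le\rho$. Suppose that the oscillation of $h$ on $Y$ is $2\omega>0$. Subtracting a constant and dividing by $\omega$, we obtain a function $\phi$ on $Y$ with supremum 1, infimum $-1$ and $|Q\phi-\phi|\le\eta=\rho/\omega$.

On $Y$, let $f'(i)$ maximize $p(i,c)\phi$ where $\phi(i)\ge0$, and minimize it where $\phi(i)<0$. Then $P_{f'}\phi^\pm\ge\phi^\pm-\eta$ on $Y$ for both signs. Let $\mu'$ be the common limit law of $f'$ on $Y$. Applying (3) and (4) to $P_{f'}$ at the interest rate $1/(4D)$, we get
$$\mu'(\phi^\pm)\ge1-4D\eta-\tfrac14.$$
Since $\phi^++\phi^-\le1$, it follows that $\eta\ge1/(16D)$, that is, $2\omega\le32D\rho$.

Thus the set $E=\{|h-\Pi_\rho h|\le32D\rho\}$ contains $Y$, and so has measure one for every ergodic law. By Lemma 1(c), the $Q$-chain enters $E$ in mean time at most $D$. We have $h-\Pi_\rho h=\Pi_\rho(u-h)$ and $|u-h|\le1$. Stopping at $\tau_E$ gives $\|h-\Pi_\rho h\|\le33D\rho$. Since $u$ is arbitrary,
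$$\|\partial_\rho\Pi_\rho\|=\rho^{-1}\|\Pi_\rho-\Pi_\rho^2\|\le66D.$$

Hence $\Pi_\rho$ has a norm limit $Q^*$ as $\rho\to0$, and by (3) $Q^*=QQ^*=Q^*Q=Q^*Q^*$. The operator
$$H_\rho=\rho^{-1}(\Pi_\rho-Q^*)=((1+\rho)I-Q)^{-1}(I-Q^*)$$
has norm at most $66D$. For $\zeta\ne0$ with $66D|\rho-\zeta|<1$, direct multiplication shows that
$$((1+\zeta)I-Q)^{-1}=\zeta^{-1}Q^*+\sum_{n=0}^\infty(\rho-\zeta)^nH_\rho^{n+1}.$$
For $|\zeta|\le1/(132D)$, letting $\rho\to0$ bounds the norm by $1/|\zeta|+132D\le2/|\zeta|$. ∎

## 4. Applications to discounted and uniform values.

We return to games. In Lemmas 5 and 6 the reward $r$ may be any bounded function. For stationary policies $x,y$, let $Q$ be their transition probability, $r_{xy}$ their one-step reward and $\gamma=\gamma_\rho(x,y)=\Pi_\rho(Q)r_{xy}$. We call $(x,y)$ *balanced at $\rho$* if
$$\rho r(i,a,y)+p(i,a,y)\gamma=(1+\rho)\gamma(i)=\rho r(i,x,b)+p(i,x,b)\gamma$$
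for all $i$ and all $a,b$ in the supports of $x(i),y(i)$.

With $x,y$ fixed, (3) gives $\rho\,\partial_\rho\gamma=\gamma-\Pi_\rho\gamma$. This is the quantity we shall estimate. For finite games it is also related to the constant payoff property of Catoni, Oliu-Barton and Ziliotto [6]. The use of Cramer's rule below follows Attia and Oliu-Barton [1], and the comparison of monomials by linear algebra is in the spirit of Oliu-Barton [18].

For an integer $N\ge1$ put
$$\kappa=\frac1{132D},\qquad\Lambda=2N\log\frac6\kappa,\qquad R=(2mN+1)!,$$
$$C_0(D,m,N)=2NRm^{2N}\exp(\Lambda)+(4+8\Lambda)/\kappa.$$

LEMMA 5. *Assume $(U_D)$. Let $K$ be a set of at most $N$ states, in each of which both players have at most $m$ actions. Suppose that every $D$-pivot outside $K$ has only one joint action. If $(x,y)$ is balanced at $\rho\le1$, then*
$$\|\gamma-\Pi_\rho\gamma\|\le C_0(D,m,N)\,\rho^{1/R}\|r\|.$$

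PROOF. We may assume that $\|r\|\le1$. We may also assume $\rho\le\kappa/2$, since the left side is at most 2. Delete the unused actions, which creates no new pivots.

Keep $x,y$ fixed outside $K$, and at each $s\in K$ use a distribution $z_s$ on $\Gamma_s$. Denote the resulting transition probability and reward by $Q_z$ and $r_z$, and put
$$L_z=(1+\zeta)I-Q_z,\qquad\gamma_z=\zeta L_z^{-1}r_z.$$
The pure choices form the set $\Omega=\prod_{s\in K}\Gamma_s$, of size at most $m^{2N}$. For $e\in\Omega$, Theorem 1 applies to the process with its actions on $K$ fixed at $e$. So $Q_e$ satisfies (7).

Fix $e_0\in\Omega$. The operator $L_zL_{e_0}^{-1}$ preserves the space $\mathbb C^K$ of functions vanishing outside $K$. Let $J_z$ be its restriction to this space, and let $\Delta_z=\det J_z$. For real $\zeta>0$, $\Delta_z$ is real, non-zero and continuous in $z$, and $\Delta_{e_0}=1$. Hence $\Delta_z>0$ for such $\zeta$.

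The function $\xi=L_{e_0}(\gamma_z-\gamma_{e_0})$ belongs to $\mathbb C^K$ and solves $J_z\xi=\zeta r_z-L_z\gamma_{e_0}$. Row $s$ of this system is linear in $z_s$ and does not involve the other components of $z$. By Cramer's rule, $\Delta_z$ and $\Delta_z\xi$ are multilinear in $(z_s)$. Writing $z(e)=\prod_sz_s(e_s)$, we obtain for $\zeta>0$
$$\gamma_z=\sum_{e\in\Omega}w_e\gamma_e,\qquad w_e=\frac{z(e)\Delta_e}{\sum_{e'}z(e')\Delta_{e'}}.\tag{8}$$

Next we estimate $\Delta_e$ and $\gamma_e$. The inverse of $J_e$ is the restriction of $L_{e_0}L_e^{-1}$. By (7), both have norm at most $6/|\zeta|$ for $0<|\zeta|\le\kappa$, so $|\Delta_e|^{\pm1}\le(6/|\zeta|)^N$. Therefore
$$\Delta_e(\zeta)=\zeta^{\nu_e}\delta_e(\zeta),$$
where $\nu_e$ is an integer with $|\nu_e|\le N$, and $\delta_e$ is holomorphic without zeros on $|\zeta|\le\kappa$. The harmonic function $\log|\delta_e|$ is bounded in absolute value by $\Lambda$ on the boundary circle, and hence on the disc. Also $\gamma_e(i)$ is holomorphic and bounded by 2 there. The gradient estimate for harmonic functions and Cauchy's estimate give, at $\zeta=\rho$,
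$$|\log\delta_e|\le\Lambda,\qquad|\delta_e'/\delta_e|\le4\Lambda/\kappa,\qquad\|\gamma_e'\|\le4/\kappa.\tag{9}$$

Now let $z_s$ be the product of $x(s)$ and $y(s)$, and fix a state $i$. Put $\theta_e=w_e(\gamma_e(i)-\gamma(i))$ at $\zeta=\rho$, so that $|\theta_e|\le2w_e$. Differentiating (8) and using (9), we find
$$\Big|\rho\,\partial_\rho\gamma(i)-\sum_e\theta_e\nu_e\Big|\le\rho\,(4+8\Lambda)/\kappa.\tag{10}$$
If $K$ is empty, then $\theta=0$ and we are done. Suppose that it is not.

Let one player switch to a pure action at a single state $s\in K$. Since the pair is balanced, the discounted reward is still $\gamma$. By (8), the sum of $\theta_e$ over those $e$ which use this action at $s$ is 0. Thus $\theta$ lies in the kernel of a matrix with entries 0 and 1 and with at most $2mN$ rows, one for each state of $K$, player and action. The constant vector and the vector $(\log z(e))_e$ belong to its row space.

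Every vector $\theta$ in the kernel of a matrix is a sum of at most $|\Omega|$ kernel vectors of minimal support, whose non-zero entries have the same signs as the corresponding entries of $\theta$ (Rockafellar [20]). By Cramer's rule, each summand here has the form $tn$, where $t>0$ and $n$ is an integer vector with at most $2mN+1$ non-zero entries, each bounded by $(2mN)!$. Hence $\sum_e|n_e|\le R$. By the agreement of signs, $t\le2w_e$ whenever $n_e\ne0$.

Since $n$ is orthogonal to the row space, (8) yields
$$\Big(\sum_en_e\nu_e\Big)\log\rho=\sum_en_e\log w_e-\sum_en_e\log\delta_e.$$
Suppose the integer $\sum_en_e\nu_e$ is not 0, and let $w$ be the least $w_e$ on the support of $n$. Then $\log(1/\rho)\le R(\log(1/w)+\Lambda)$, so $t\le2\exp(\Lambda)\rho^{1/R}$. Adding over the summands,
$$\Big|\sum_e\theta_e\nu_e\Big|\le m^{2N}\cdot2\exp(\Lambda)\rho^{1/R}\cdot NR.$$
Together with (10), this proves the lemma. ∎

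LEMMA 6. *Assume $(U_D)$, and put $N=m^{12D}$ and $C_1=(D+1)C_0(2D,m,N)$. If $(x,y)$ is balanced at $\rho\le1$ and all supports have at most $m$ elements, then*
$$\|\gamma-\Pi_\rho\gamma\|\le C_1\rho^{1/R}\|r\|.$$

PROOF. Delete the unused actions, so that $|\Gamma_i|\le m^2$, and form the cells of the resulting joint process. By Lemma 3, applied with $2D$ in place of $D$, a cell $M$ contains at most $N$ states which are $2D$-pivots.

Consider the stopped game of $M$, with reward $\gamma(j)$ in each state $j\notin M$. In this game $(x,y)$ still has discounted reward $\gamma$ and is balanced. By Lemma 2(d), Lemma 5 applies to it with $2D$ in place of $D$ and with $K$ the set of $2D$-pivots in $M$. Let $\tau$ be the time of the first change of cell. The conclusion of Lemma 5 reads
$$\Big|\mathbf E_i\sum_{t<\tau}\rho\beta^{t+1}(r_{xy}-\gamma)(X_t)\Big|\le C_0(2D,m,N)\,\rho^{1/R}\|r\|\qquad(i\in M).$$

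In the original game, $\gamma-\Pi_\rho\gamma=\Pi_\rho(r_{xy}-\gamma)$. Split this series at the successive changes of cell and use the strong Markov property. By Lemma 2(c), the expected number of pieces is at most $D+1$. ∎

THEOREM 2. (a) *There are $C\ge1$ and $0<\alpha\le1$, depending only on $D$ and $m$, such that every game of width at most $m$ satisfying $(U_D)$ has*
$$\|v_\rho-v_\sigma\|\le C\,|\rho^\alpha-\sigma^\alpha|\qquad(0<\rho,\sigma\le1).\tag{11}$$
*Both $C$ and $1/\alpha$ can be taken at most $\exp(m^{c_0D})$, where $c_0$ is an absolute constant.*

(b) *Every game satisfying* (UD), *with no bound on its width, satisfies* (11) *with constants $C\ge1$ and $0<\alpha\le1$ depending on the game.*

PROOF. (a) Take $N,R,C_1$ as in Lemma 6, and put $\alpha=1/R$ and $C=RC_1$. The bound on their size follows from the definitions. For example, $R\le\exp((2mN)^2)\le\exp(m^{28D})$.

Fix $\rho$. By optimality,
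$$\gamma_\sigma(x_\rho,y_\sigma)-\gamma_\rho(x_\rho,y_\sigma)\le v_\sigma-v_\rho\le\gamma_\sigma(x_\sigma,y_\rho)-\gamma_\rho(x_\sigma,y_\rho).\tag{12}$$
By (3), the first two derivatives of $\gamma_\sigma(x,y)$ in $\sigma$ are bounded near $\rho$, uniformly in $x,y$. In particular, $v_\sigma$ is locally Lipschitz in $\sigma$.

Let $(x,y)$ be either pair in (12). We shall show that, for $\sigma$ near $\rho$, it is close to a pair which is balanced for a nearby reward. Put
$$\Phi(i,a,b)=\rho r(i,a,b)+p(i,a,b)v_\rho-(1+\rho)v_\rho(i),$$
so that $|\Phi|\le2$. By (1) there is an $\eta>0$, tending to 0 as $\sigma\to\rho$, such that $\Phi(i,a,y)\le\eta^2$ and $\Phi(i,x,b)\ge-\eta^2$ for all $i,a,b$.

By Markov's inequality, the actions $a$ with $\Phi(i,a,y)<-\eta$ have total $x(i)$-probability at most $2\eta$. Likewise, the actions $b$ with $\Phi(i,x,b)>\eta$ have total $y(i)$-probability at most $2\eta$. Remove these actions and normalize, obtaining $x',y'$. On the new supports, $\Phi(i,a,y')$ and $\Phi(i,x',b)$ are $O(\eta)$, uniformly in $i$. Define there
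$$r'(i,a,b)=r(i,a,b)-\rho^{-1}\{\Phi(i,a,y')+\Phi(i,x',b)-\Phi(i,x',y')\},$$
and let $r'=r$ elsewhere. For the reward $r'$, the pair $(x',y')$ has discounted reward $v_\rho$ and is balanced at $\rho$. Lemma 6 applies to it.

As $\sigma\to\rho$, the differences $r'-r$, $x'-x$ and $y'-y$ tend to 0 uniformly, the last two in total variation. For fixed $\rho$, the function $(\Pi_\rho-\Pi_\rho^2)r_{xy}$ is Lipschitz in $Q$ and in bounded $r_{xy}$. Hence $\|\partial_\rho\gamma_\rho(x,y)\|\le C_1\rho^{\alpha-1}+o(1)$. By (12),
$$\limsup_{\sigma\to\rho}\frac{\|v_\sigma-v_\rho\|}{|\sigma-\rho|}\le C_1\rho^{\alpha-1}.$$
Integration gives (11).

(b) Under the Doeblin condition each $f$ has finitely many ergodic laws (Doob [9, Chapter V]). Suppose there were ergodic pairs $(f_n,\mu_n)$ in infinitely many distinct cells $M_n$. A selection agreeing with $f_n$ on each $M_n$ would have all the $\mu_n$ as ergodic laws, which is impossible. So only finitely many cells contain pivots, and by Lemma 3 the set $K$ of all $D$-pivots is finite. Lemma 5 now applies to the whole game, for suitable $m$ and $N$, and replaces Lemma 6 in the proof of (a). ∎

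By (11), $v=\lim_{\rho\to0}v_\rho$ exists and $\|v_\rho-v\|\le C\rho^\alpha$. The next theorem shows that $v$ is a uniform value. The policy in its proof is that of Mertens and Neyman [16]. We give the argument in order to exhibit the horizon.

THEOREM 3. *Under the hypotheses of Theorem 2(a) or 2(b), let $0<\varepsilon<1$ and*
$$n_0=\big(192\,C/(\alpha\varepsilon)\big)^{4/\alpha^2}.$$
*Player I has a policy such that, against every policy of player II,*
$$\frac1n\,\mathbf E_i\sum_{t<n}r_t\ge v(i)-\varepsilon\qquad(i\in S,\ n\ge n_0).$$
*Player II has a policy which in the same sense holds the average to at most $v(i)+\varepsilon$. In case* (a), *$n_0$ depends only on $\varepsilon,D,m$.*

PROOF. Put $\delta=\varepsilon/6$, $L=n_0^{1/4}$, $\lambda(s)=s^{-1-\alpha}$ and $\psi(s)=s^{-\alpha}/\alpha$. Then $\psi(L)\le\delta$ and $\|v_{\lambda(L)}-v\|\le\delta$. For $s,s'\ge L$ with $|s-s'|\le2$, (11) and Taylor's formula give
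$$\|v_{\lambda(s')}-v_{\lambda(s)}\|\le32Cs^{-\alpha^2}\lambda(s)\le\delta\lambda(s),$$
$$\psi(s)-\psi(s')\ge\lambda(s)(s'-s-32/s)\ge\lambda(s)(s'-s-\delta).$$

Let $s_0=L$. At time $t$ put $\rho_t=\lambda(s_t)$ and $V_t=v_{\rho_t}(X_t)$. Player I plays $x_{\rho_t}(X_t)$ and then sets
$$s_{t+1}=\max\{L,\ s_t+r_t-V_t+3\delta\}.$$
Let $Y_t=V_t-\psi(s_t)$, which lies in $[-\delta,1]$. By (1) and the two estimates above, the conditional expectation of $Y_{t+1}-Y_t$ given the past is at least $\delta\rho_t$. It follows that $\mathbf E_iV_t\ge v(i)-2\delta$ and $\mathbf E_i\sum_t\rho_t\le2/\delta$. In particular, the expected number of times with $s_t=L$ is at most $2L^2/\delta$.

Summing the inequalities $s_{t+1}-s_t\le r_t-V_t+3\delta+1_{\{s_{t+1}=L\}}$, we obtain
$$\frac1n\,\mathbf E_i\sum_{t<n}r_t\ge v(i)-5\delta-\frac{2L^2}{\delta n}.$$
Since $L\ge32/\delta$, the last term is at most $\delta$ for $n\ge L^4$. The argument for player II is symmetric. ∎

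In particular, the $n$-stage values $w_n$ of successive approximation satisfy $\|w_n/n-v\|\le\varepsilon$ for $n\ge n_0$. This contains Theorem 5 of [14] as the one-player countable case.

## 5. Comments on Condition $(U_D)$.

The width cannot be omitted from Theorem 2(a). Suppose that in a state with reward 0 each player names one of $k$ numbers. If the numbers agree, play moves to an absorbing state with reward 1, and otherwise it stays. This game satisfies $(U_1)$, but $v_\rho=1/(1+k\rho)$ does not converge uniformly in $k$.

For an individual game, $(U_D)$ is not necessary for convergence, as constant rewards show. It is necessary in the following sense.

THEOREM 4. *Let $\mathcal G$ be a class of games of width at most $m$, closed under deleting actions and changing rewards. Then $v_\rho$ converges as $\rho\to0$, uniformly over all states of all games in $\mathcal G$, if and only if these games satisfy $(U_D)$ with a common $D$.*

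PROOF. Sufficiency is Theorem 2(a). For necessity, retain only the actions of a selection $f$ and take $r=1_E$. Then $v_\rho=\Pi_\rho(P_f)1_E$. So $\Pi_\rho=\Pi_\rho(P_f)$ converges in norm, uniformly in $f$ and in the game, to a transition probability $P^*$. By (3), $P^*=P_fP^*=P^*P_f=P^*P^*$.

Choose one $\rho$ such that always $\|\Pi_\rho-P^*\|\le1/2$. Then $G=(I-\Pi_\rho+P^*)^{-1}$ has norm at most 2, and $I-P^*=(I-\Pi_\rho)G=\rho^{-1}(I-P_f)\Pi_\rho G$. Hence
$$\sum_{k=0}^n(P_f^k-P^*)=\rho^{-1}(I-P_f^{n+1})\Pi_\rho G,$$
which has norm at most $4/\rho$. ∎

Finally, we show that the exponent in Theorem 2(a) must be doubly exponentially small in $D$. Our building block is a tree-shaped version of the Generalized Purgatory of Hansen, Ibsen-Jensen and Miltersen [11].

A *loop of depth $d$ with $k$ exits*, where $k\le m^d$, is constructed from a rooted tree with $k$ leaves, all at depth $d$, in which each node has at most $m$ children. The internal nodes are states. The leaves, called exits, are identified with states outside the loop. One of the players is designated as the row player. At a node with $j$ children, the row player chooses $a$ and the opponent chooses $b$ from $\{1,\dots,j\}$. Play moves to child $a$ if $a=b$, to the root if $a>b$, and to an absorbing trap if $a<b$. The row player receives 0 at the internal nodes and in the trap. Here the reward of player II is understood to be $1-r$.

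LEMMA 7. *Suppose the exits of a loop have positive discounted values $w_1,\dots,w_k$ for the row player. Then the value $h$ of the root for that player satisfies $0<h<\min_lw_l$ and*
$$1-\beta\le\prod_{l=1}^k(1-h/w_l)\le1-\beta^d.\tag{13}$$

PROOF. Uniform mixing shows that $h>0$. If the opponent always chooses the child leading to exit $l$, we get $h\le\beta\max(h,w_l)$. Hence $h<w_l$.

Consider a $j\times j$ matrix with diagonal entries $t_1,\dots,t_j>h$, entries $h$ below the diagonal and entries 0 above it. Its value $T$ satisfies
$$1-h/T=\prod_{a=1}^j(1-h/t_a).\tag{14}$$
To see this, subtract $h$ from all entries, and define positive row weights by $\xi_b(t_b-h)-h\sum_{a<b}\xi_a=1$. By induction, their sum $s$ satisfies $1+hs=\prod_at_a/(t_a-h)$. The same recursion in reverse order gives equalizing column weights with the same sum. Thus $T-h=1/s$, which is (14).

Now evaluate the tree backwards without discounting, assigning $h$ to each return to the root. By (14), the result $T$ at the root satisfies $1-h/T=\prod_l(1-h/w_l)$. Equation (1) differs from this evaluation by a factor $\beta$ at each of the $d$ levels. The entries are non-negative, and the value of a matrix is monotone and positively homogeneous. Therefore $\beta^dT\le h\le\beta T$, which is (13). ∎

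We write $\asymp$ when the ratio of the two sides stays between two positive constants as $\rho\to0$.

THEOREM 5. *Let $D\ge12$ and $m\ge2$. There is a finite game satisfying $(U_D)$, with deterministic transitions and at most $m$ actions for each player, in which some state $o$ has*
$$v_\rho(o)\asymp\rho^{\alpha_0},\qquad0<\alpha_0\le2^{-m^{\lfloor D/12\rfloor}}.$$

PROOF. Put $n=m^{\lfloor D/12\rfloor}$ and $d=3\lfloor D/12\rfloor$, so that $m^d=n^3$. Let $\pi_1,\dots,\pi_n$ be the first $n$ primes, all of which are at most $n^2$. The $2^n$ subset sums of their reciprocals are distinct and lie in $[0,n]$. Hence there are $\epsilon_j\in\{-1,0,1\}$ with
$$0<\sum_j\epsilon_j/\pi_j\le n/(2^n-1).$$
Let $q_1,\dots,q_k$ be the list in which $n\pi_j$ occurs $\pi_j-\epsilon_j$ times, and put $b=\sum_l1/q_l$. Then
$$0<1-b\le1/(2^n-1),\qquad q_l\le n^3,\qquad2\le k\le n^3.$$

Take an outer loop of depth $d$ with root $o$ and $k$ exits, whose row player is II. Let its $l$-th exit be the root of an inner loop of depth $d$ with $q_l$ exits, whose row player is I. All exits of the inner loops are identified with $o$.

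A path without repeated states has at most $2d-1$ states before $o$ and at most $2d+1$ states from $o$ onward. If it avoids $o$, it has at most $2d$ states. So every orbit of a selection $f$ contains at most $4d\le D$ distinct states. In the sum (2), complete turns around the final cycle contribute 0, and fewer than $D$ other terms remain. Thus $(U_D)$ holds.

Let $u=v_\rho(o)$, and let $h_l$ be the value at the $l$-th inner root. The reward is 1 at $o$ and 0 at the inner roots, so $u>0$ and $1-h_l>0$. Lemma 7 therefore applies to all the loops. It gives $h_l<u$ and
$$(1-h_l/u)^{q_l}\asymp\rho,\qquad\prod_{l=1}^k\frac{u-h_l}{1-h_l}\asymp\rho.$$
Consequently $u^k\asymp\rho^{1-b}\prod_l(1-h_l)$. This forces $u\to0$, and then $h_l\to0$ as well. Hence $u\asymp\rho^{\alpha_0}$, with $\alpha_0=(1-b)/k\le2^{-n}$. ∎

Let $\alpha^*(D,m)$ be the supremum of the exponents for which (11) holds with a constant depending only on $D$ and $m$. By Theorems 2 and 5, for $D\ge12$ the ratio of $\log\log(1/\alpha^*(D,m))$ to $D\log m$ lies between two positive absolute constants.

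The horizon in Theorem 3 is sharp in the same sense. In the game of Theorem 5, $v(o)=0$. Suppose player II can hold every expected average from $o$ over $n\ge n_1$ stages to at most $\varepsilon$. Abel summation gives $v_\rho(o)\le\varepsilon+\rho n_1$. Taking $\rho=\varepsilon/n_1$, we see that $n_1$ is at least a constant multiple of $\varepsilon^{1-1/\alpha_0}$.
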